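\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Polynomially Many Iterations Determine the\\ Bounded-Degree Invariants of an Unramified Loop}
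\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To compute the polynomial invariants of degree at most $d$ of a loop, one can run the loop for a while, interpolate, and then verify the candidates. The known general bounds on the length of a run that makes the verification unnecessary are of tower or Ackermann type. We prove a bound polynomial in $d$ for single-path polynomial loops over $\Q$ that are \emph{unramified} at a prime $p$: the loop can be run modulo $p$, and the Jacobian determinant of the update does not vanish on the cycle that it then enters. Every loop whose update is a polynomial automorphism has such a prime. With $n\ge2$ variables, $O(d^{2n-2}\log d)$ iterations suffice, where the constant depends only on $n$, $p$ and the degree of the update. For $n=2$ this is optimal up to the logarithm.

Consequently, for fixed $n$ and $p$ and densely encoded input, checking an invariant of such a loop is in \textsf{coRP}. For polynomial automorphisms the problem has elementary complexity in any number of variables. The proof also gives a quantitative dynamical Mordell--Lang theorem for \'etale endomorphisms of complex quasi-projective varieties: outside arithmetic progressions, the number of visits of a fixed orbit to a hypersurface is bounded by a polynomial in the degree of the hypersurface.
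\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A polynomial invariant of a loop is a polynomial that vanishes at every state the loop reaches. Such equations are a basic ingredient of automated correctness proofs. We study them for the loop
\begin{center}
\fbox{\begin{minipage}{0.42\linewidth}
\begin{algorithmic}
\State $(x_1,\dots,x_n)\gets a$
\While{true}
\State $(x_1,\dots,x_n)\gets F(x_1,\dots,x_n)$
\EndWhile
\end{algorithmic}
\end{minipage}}
\end{center}
where $a\in\Q^n$ and $F\in\Q[x_1,\dots,x_n]^n$. We denote it by $\cL=\cL(a,F)$ and its successive states by $a_k=F^k(a)$. The invariants of degree at most $d$ form a vector space $I_{d,\cL}$, the \emph{$d$th truncated invariant ideal}.

Bayarmagnai, Mohammadi and Pr\'ebet \cite{BMP24} compute $I_{d,\cL}$ in two phases. The first finds, by linear algebra, the polynomials that vanish at about $\binom{n+d}{d}$ initial states. The second verifies these candidates by following a chain of radical ideals until it stabilizes. They report that in practice the candidates are already invariants, whereas the available worst-case bound on the length of the chain grows like the Ackermann function; see also \cite[Remark~3]{BMP25}. This raises the question addressed here: \emph{how many states of a loop determine its invariants of degree $d$?}

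We show that the number is polynomial in $d$ under the following condition.

\begin{definition}\label{def:unramified}
The loop $\cL(a,F)$ is \emph{unramified} at a prime $p$ if $p$ divides no denominator in $a$ or $F$, and $\det DF(a_k)\not\equiv0\pmod p$ for all sufficiently large $k$.
\end{definition}

Here $DF$ is the Jacobian matrix. The condition is checked by running the loop modulo $p$ until a state repeats. If $\det DF$ is a nonzero constant, as it is for a polynomial automorphism, then the condition holds at all but finitely many primes. Non-invertible examples are given in Section~\ref{sec:benchmarks}.

\begin{theorem}\label{thm:main}
There is an absolute, effectively computable integer $C_0$ with the following property. Let $n,D\ge2$, let $F$ have degree at most $D$, and let $\cL(a,F)$ be unramified at $p$. For $d\ge1$ put
\begin{equation}\label{eq:M}
M=D^{\,p^{C_0n}}\;d^{\,2n-2}\,\lceil\log_2(2d)\rceil .
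\end{equation}
Then for every $g\in\C[x_1,\dots,x_n]$ of degree at most $d$:
\begin{itemize}
\item[$(a)$] If $g$ vanishes at $a_0,\dots,a_{M-1}$, then $g$ is an invariant of $\cL(a,F)$.
\item[$(b)$] The set $\{k\in\N\mid g(a_k)=0\}$ is the union of a set with at most $M$ elements and of infinite arithmetic progressions, whose common difference $q\le p^{18n}$ does not depend on $g$.
\end{itemize}
\end{theorem}

Once $p$ is given, $M$ depends neither on the coefficients of $F$ nor on $a$. When the orbit is Zariski dense, at least $\binom{n+d}{d}$ states are needed (Remark~\ref{rem:lower}). As a function of $d$, our bound is therefore smaller than the square of the best possible one, and it is optimal up to the logarithm when $n=2$.

\medskip
\noindent\textbf{Our contributions.}
\begin{enumerate}[label=(\arabic*)]
\item We prove a zero estimate for the $p$-adic interpolation of an orbit (Theorem~\ref{thm:local}). It is uniform in the initial value and makes no assumption about invariant subvarieties.
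\item We deduce Theorem~\ref{thm:main}. For unramified loops, $I_{d,\cL}$ can thus be computed by linear algebra alone, with polynomially many arithmetic operations when $n$ and $p$ are fixed (Algorithm~\ref{alg:sampling}).
\item We show that checking an invariant is in \textsf{coRP} for densely encoded loops that are unramified at a fixed prime and have a fixed number of variables. It is in \textsf{2-EXPSPACE} for all loops with a nonzero constant Jacobian determinant (Corollary~\ref{cor:complexity}).
\item We prove a bound polynomial in the degree in the dynamical Mordell--Lang theorem for \'etale endomorphisms of complex quasi-projective varieties (Theorem~\ref{thm:etale}).
\end{enumerate}

\noindent\textbf{Related works.}
Guessing invariants from sampled states and then checking them is also the approach of \cite{SGHALN13}, and verification by chains of ideals appears in \cite{MOS04}. Novikov and Yakovenko \cite{NY99} bound the length of the chain of iterated preimages of a variety, and hence the number of states needed. Their bound is of Ackermann type in general. For dimension-preserving maps it is a tower of exponentials whose height grows with $n$; see also \cite[\S12]{Yak01}. For loops with branching, checking an invariant is Ackermann-complete, and it is primitive recursive under additional assumptions on the updates \cite{BDSW17}. For general single-path loops it is \textsf{PSPACE}-hard \cite{CDMP23}. Computing the invariants of all degrees at once is a different problem, which is at least as hard as the Skolem problem \cite{MMK24} and which we do not address.

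Without the bound $M$, the shape of the set in Theorem~\ref{thm:main}(b) follows from the work of Bell \cite{Bell06} and of Bell, Ghioca and Tucker \cite{BGT10}, who extended Skolem's $p$-adic method to nonlinear maps. We use their interpolation in the form given by Poonen \cite{Poo14}. Bell, Ghioca and Satriano \cite{BGS19} proved that a uniform bound exists for the fibers of a fixed morphism, without estimating it in terms of a degree. Ostafe and Sha \cite{OS15} gave explicit bounds for monomial maps. Terskii \cite{Ter26} uses primes as in Definition~\ref{def:unramified} to certify the zero sets of individual instances. For trajectories of complex polynomial vector fields, polynomial zero bounds were proved under hypotheses on the invariant subvarieties by Binyamini \cite{Bin15} and by Binyamini and Salant \cite{BS26}. In our setting, the flow that interpolates the map need not come from an algebraic vector field. We know of no earlier bound polynomial in $d$, in either part of Theorem~\ref{thm:main}, that covers all polynomial automorphisms in three or more variables.

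%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Counting zeros along $p$-adic orbits}\label{sec:local}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $K=\C_p$, with $|p|=1/p$, valuation ring $\cO$ and residue field $\Bbbk$. Then $|K^*|=p^{\Q}$. A tilde denotes reduction to a residue field. Vectors and matrices carry the maximum norm. The ring $K\langle x\rangle$ consists of the power series whose coefficients tend to $0$. Such series, and polynomials, carry the Gauss norm, which is the largest absolute value of a coefficient. This norm is multiplicative, so it extends to fraction fields. We write $|\cdot|$ for all these norms. A series $h\in K\langle x\rangle$ has supremum $|h|$ on $\cO^n$ and is $|h|$-Lipschitz there.

A \emph{closed analytic subset} of $\cO^n$ is the zero set of an ideal of $K\langle x\rangle$; it is an affinoid. We use the following standard facts from \cite[Chapters 6 and 7]{BGR84}.
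\begin{enumerate}[label=(F\arabic*)]
\item The ideals of $K\langle x\rangle$ are finitely generated and closed. The absolute value of an analytic function on a nonempty affinoid attains its maximum.
\item If $f_0,\dots,f_m$ have no common zero on an affinoid of pure dimension $r$, then the inequalities $|f_i|\le|f_0|$ define an affinoid that is empty or of pure dimension $r$.
\item The image in $\Bbbk^m$ of a closed analytic subset of $\cO^m$ of dimension $r$ is Zariski closed and has dimension $r$. (This combines Noether normalization, the finiteness of the reduction of a finite morphism, and the surjectivity of the reduction map; see \cite[\S\S6.1.2, 6.3.5, 7.1.5]{BGR84}.)
\end{enumerate}

For a vector space $E$ of functions, $E^m$ denotes the span of the products of $m$ elements of $E$. This section is devoted to the following estimate.

\begin{theorem}\label{thm:local}
Let $T\in\cO\langle x_1,\dots,x_n\rangle^n$ satisfy $T\equiv x\pmod{p^6}$. Let $V\subseteq\cO^n$ be a closed analytic subset of pure dimension $r\ge1$ with $T(V)\subseteq V$, and let $g\in K\langle x\rangle$. Suppose that there are integers $\delta,e\ge1$, a vector space $E$ of analytic functions on $V$ containing $1,x_1,\dots,x_n$, and an analytic function $w$ without zeros on $V$, such that
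\begin{itemize}
\item[$(i)$] $\dim E^m\le\delta\binom{m+r}{r}$ for all $m\ge1$;
\item[$(ii)$] $w$, $\;w\cdot(x_i\circ T^j)$ and $w\cdot(g\circ T^j)$ belong to $E^e$ for $1\le i\le n$ and $0\le j\le r$.
\end{itemize}
Put $A=\delta(4e)^r$ and $B=2\delta(4e)^{r-1}$. Then for every $a\in V$, the set $\{k\in\N\mid g(T^k(a))=0\}$ either equals $\N$ or has at most
\[
2A+c\,r^4B^2\ln B
\]
elements, where $c$ is an absolute, effectively computable constant.
\end{theorem}

The hypothesis involves only the first $r$ iterates of $T$, so the growth of the degrees of later iterates plays no role.

Here is the plan. We interpolate the orbits near $a$ by analytic functions of a time variable $t$. Among the orbits on which $g$ has at least $N$ zeros with $|t|\le p^s$, we select those on which the size $p^{\Theta(s)}$ of $g$ is largest. The function $\Theta$ grows at rate at least $N$. On the other hand, maximality forces the selected orbits to spread in all $r$ directions at every scale. One algebraic relation among consecutive values then confines $\Theta(s)$ to at most $B$ short intervals, which move at speed at most $A$. Comparing the two statements bounds $N$.

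\subsection{Two auxiliary estimates}

The first lemma says that independent analytic functions are separated by a few consecutive values, with a loss polynomial in the degrees of their reductions. It is a discrete relative of the Wronskian estimates of Dwork and Robba \cite{DR80}.

Let $L$ be the fraction field of $K\langle\tau\rangle$, where $\tau$ is a single variable. Its residue field is $\Bbbk(\tau)$.

\begin{lemma}\label{lem:casorati}
Let $\beta\in K$ with $p^2\le|\beta|\le p^3$, and let $\sigma$ be the isometric automorphism $\tau\mapsto\tau+1/\beta$ of $L$. Let $\mu\in\N$ and $h_0,\dots,h_\ell\in\cO\langle\tau\rangle^m$. Assume that $\tilde h_0,\dots,\tilde h_\ell$ are linearly independent over $\Bbbk$ and have entries of degree at most $p^\mu$. Then for every $\alpha\in L^{\ell+1}$,
\[
\max_{0\le j\le\ell}\Big|\sum_{i=0}^{\ell}\alpha_i\,\sigma^jh_i\Big|\;\ge\;p^{-\ell(\mu+3)}\,|\alpha| .
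\]
\end{lemma}

\begin{proof}
Let $\partial_j=\frac1{j!}\frac{d^j}{d\tau^j}$. The inequality $|\partial_jf|\le|f|$ holds on $K\langle\tau\rangle$. It extends to $L$ by dividing the Taylor series $\sum_j(\partial_jf)Y^j$ of a numerator and a denominator. Since $\partial_j=\frac1j\partial_{j-1}\partial_1$ and $|1/j|\le j$, we have $|\partial_jf|\le j\,|\partial_1f|$ for $j\ge1$. As $|\beta|\ge4$, the first term dominates in $\sigma f-f=\sum_{j\ge1}\beta^{-j}\partial_jf$. Hence $|\partial_1f|=|\beta|\,|\sigma f-f|$, and
\begin{equation}\label{eq:hasse}
|\partial_jf|\le j\,p^3\,|\sigma f-f|\qquad(f\in L,\ j\ge1).
\end{equation}

We use induction on $\ell$. The case $\ell=0$ holds because $|h_0|=1$. Let $\ell\ge1$. After scaling and reordering, $\alpha_\ell=1$ and $|\alpha|=1$. Put $S_j=\sum_i\alpha_i\sigma^jh_i$, and suppose that $|S_j|<p^{-\ell(\mu+3)}$ for $0\le j\le\ell$. For $j<\ell$ we have
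\[
S_j-\sigma^{-1}S_{j+1}=\sum_{i<\ell}(\alpha_i-\sigma^{-1}\alpha_i)\,\sigma^jh_i .
\]
The induction hypothesis gives $|\sigma\alpha_i-\alpha_i|<p^{-\mu-3}$ for all $i$. By \eqref{eq:hasse}, $|\partial_j\alpha_i|<1$ for $1\le j\le p^\mu$.

Since $|\partial_jS_0|\le|S_0|<1$, the Leibniz rule yields $\sum_i\tilde\alpha_i\,\widetilde{\partial_jh_i}=0$ for $0\le j\le p^\mu$. The same equation holds for $j>p^\mu$ by the degree assumption. Multiplying by $(Y-\tau)^j$ and summing over $j$ gives $\sum_i\tilde\alpha_i\tilde h_i(Y)=0$ in $\Bbbk(\tau)[Y]^m$. But the $\tilde h_i(Y)$ remain linearly independent over $\Bbbk(\tau)$, and $\tilde\alpha_\ell=1$. This is a contradiction.
\end{proof}

The second lemma says that a polynomial cannot be very small on a set that contains a thick simplex at each point and each scale.

\begin{lemma}\label{lem:simplex}
Let $\Omega$ be a valued extension of $K$, let $\eta\in|K^*|$ with $\eta<1$, and let $B\ge1$ be an integer. Let $\cP\subseteq\Omega^r$ be a set of points of norm at most $1$ with the following property.
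\begin{itemize}
\item[$(*)$] For each $P\in\cP$ and each $\varpi\in K$ with $\eta^{10rB}\le|\varpi|\le\eta$, there are $P_1,\dots,P_r\in\cP$ such that the matrix $S$ with columns $(P_i-P)/\varpi$ satisfies $|S|\le1$ and $|\det S|\ge\eta$.
\end{itemize}
Let $Q\in\Omega[X_1,\dots,X_r]$ have norm $1$, and assume that $\tilde Q$ vanishes to order at most $B$ at the reduction of some point of $\cP$. Then $|Q(P)|\ge\eta^{41r^2B}$ for some $P\in\cP$.
\end{lemma}

\begin{proof}
Write $Q(P+X)=\sum_\alpha Q_\alpha(P)X^\alpha$, and for real $x$ put
\[
\varphi(P,x)=\min_\alpha\big(\log_\eta|Q_\alpha(P)|+x\deg X^\alpha\big).
\]
Thus $\eta^{\varphi(P,x)}$ is the Gauss norm of $Q$ on the ball with center $P$ and radius $\eta^x$. As a function of $x$, $\varphi(P,x)$ is concave and piecewise linear, with slopes in $\N$. Let $m(P,x)$ be its left derivative. Both $\varphi(P,x)$ and $m(P,x)$ are unchanged if $P$ is moved by at most $\eta^x$. If $m(P,x)=0$, then $|Q(P)|=\eta^{\varphi(P,x)}$. Put $\kappa=4r+1$.

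\smallskip
\emph{Claim.} If $P\in\cP$ and $x$ is an integer with $1\le x\le10rB-\kappa$, then there is $P'\in\cP$ with $|P'-P|\le\eta^x$ and $m(P',x+2\kappa)\le\frac{2r+1}{2r+2}\,m(P,x)$.

\smallskip
Put $y=x+\kappa$, apply $(*)$ with $|\varpi|=\eta^y$, and set $P_0=P$. Let $\varphi^*$ be the function associated in the same way with $Q^*(X)=Q(P+\varpi SX)$. Let $b_0=0$, and let $b_1,\dots,b_r$ be the standard basis vectors. Since $|S|\le1$ and $|S^{-1}|\le1/\eta$,
\begin{equation}\label{eq:sandwich}
\varphi(P_i,y+x')\le\varphi^*(b_i,x')\le\varphi(P_i,y+x'+1)\qquad(0\le i\le r,\ x'\in\mathbb{R}).
\end{equation}
Scale $Q^*$ to norm $1$, and let $m^*$ be the degree of its reduction. This is the left derivative of $\varphi^*(b_0,\cdot)$ at $0$. By concavity and \eqref{eq:sandwich},
\[
\kappa m^*\le\varphi^*(b_0,0)-\varphi^*(b_0,-\kappa)\le\varphi(P,y+1)-\varphi(P,x)\le(\kappa+1)\,m(P,x).
\]

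Write the reduction as a form of degree $m^*$ in $X_0=1-X_1-\dots-X_r$ and $X_1,\dots,X_r$. In any of its monomials, some $X_i$ has exponent at least $m^*/(r+1)$. For this $i$, the order of vanishing at $b_i$ is at most $rm^*/(r+1)$. That order is the right derivative of $\varphi^*(b_i,\cdot)$ at $0$. Therefore
\begin{align*}
(\kappa-1)\,m(P_i,y+\kappa)&\le\varphi(P_i,y+\kappa)-\varphi(P_i,y+1)\\
&\le\varphi^*(b_i,\kappa)-\varphi^*(b_i,0)\le\tfrac{r}{r+1}\,\kappa m^*.
\end{align*}
Since $\frac{r(\kappa+1)}{(r+1)(\kappa-1)}=\frac{2r+1}{2r+2}$, the claim holds with $P'=P_i$.

\smallskip
Let $P^{(0)}$ be the point in the hypothesis on $\tilde Q$. Then $\varphi(P^{(0)},0)=0$, and the slopes to the right of $0$ are at most $B$. So $\varphi(P^{(0)},1)\le B$ and $m(P^{(0)},1)\le B$. Put $x_l=1+2\kappa l$. As long as $m_l=m(P^{(l)},x_l)$ is positive, apply the claim at $x_l$ to obtain $P^{(l+1)}$. The integers $m_l$ decrease strictly, so this happens only for $l\le B-1$, where $x_l+\kappa\le2\kappa B\le10rB$ as required. Each step satisfies $\varphi(P^{(l+1)},x_{l+1})\le\varphi(P^{(l)},x_l)+2\kappa m_l$, and $\sum_lm_l\le(2r+2)B$. When $m_l=0$ we obtain
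\[
\log_\eta|Q(P^{(l)})|\le B+2\kappa(2r+2)B\le41r^2B.\qedhere
\]
\end{proof}

\subsection{Interpolating the orbits}

We now fix the data of Theorem~\ref{thm:local} and a point $a\in V$. The theorem is trivial if $T(a)=a$, so assume that $v=T(a)-a\ne0$. Order the variables so that $|v_1|=|v|$, and put
\[
z=(x-a)/v_1,\qquad U=\{u\in V\mid |u-a|\le|v|\}.
\]
The coordinates $z$ identify $U$ with a closed analytic subset of $\cO^n$ of pure dimension $r$.

For a power series $f=\sum_jf_jt^j$, let $\|f\|_s=\max_j|f_j|p^{sj}$. If $f$ is a nonzero scalar series converging on $|t|\le p^s$, let $\nu_s(f)$ be the largest index attaining this maximum. By the Weierstrass preparation theorem, $\nu_s(f)$ is the number of zeros of $f$ in that disc, counted with multiplicity. If $f$ converges on $|t|\le p^{s'}$ and $s\le s'$, the definitions give
\begin{equation}\label{eq:growth}
p^{(s'-s)\nu_s(f)}\,\|f\|_s\le\|f\|_{s'}\le p^{(s'-s)\nu_{s'}(f)}\,\|f\|_s .
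\end{equation}

\begin{lemma}\label{lem:flow}
There is an analytic map $\Phi:\{|t|\le p^4\}\times\cO^n\to\cO^n$ such that $\Phi(k,x)=T^k(x)$ for $k\in\N$, $\Phi(t+t',x)=\Phi(t,\Phi(t',x))$, and $\Phi(t,V)\subseteq V$. Moreover, for $u\in U$:
\begin{itemize}
\item[$(a)$] $\Phi(t,u)\in U$ whenever $|t|\le1$;
\item[$(b)$] the series $Z_u(t)=z(\Phi(t,u))$ satisfies $\|Z_u\|_s=p^s$ and $\|Z_{u,1}-t\|_s<p^s$ for $2\le s\le3$, where $Z_{u,1}$ is its first component.
\end{itemize}
\end{lemma}

\begin{proof}
Following \cite{Poo14}, put $\Delta h=h\circ T-h$ and $\Phi(t,x)=\sum_{m\ge0}\binom tm\Delta^mx$. We have $|\Delta h|\le p^{-6}|h|$, and $\|\binom tm\|_s\le p^{sm+m-1}$ for $m\ge1$ and $s\ge0$. So the series converges for $|t|\le p^4$, with values in $\cO^n$. The binomial theorem gives $\Phi(k,x)=T^k(x)$. The group law and the stability of $V$ are analytic identities that hold at integer times, hence at all times.

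Let $u\in U$. Since $\Delta x$ is $p^{-6}$-Lipschitz, $|T(u)-u-v|<|v|$, and so $|T(u)-u|=|v|$. Since $\Delta^{m-1}x$ is $p^{-6(m-1)}$-Lipschitz, $|(\Delta^mx)(u)|\le p^{-6(m-1)}|v|$. Thus for $m\ge1$ the $m$th term of $\Phi(t,u)$ has $\|\cdot\|_s$-norm at most $p^{s+(s-5)(m-1)}|v|$. Taking $s=0$ proves $(a)$. For $2\le s\le3$ we get $\|\Phi(t,u)-a-tv\|_s<p^s|v|$, which proves $(b)$.
\end{proof}

For $u\in U$ write
\[
G_u(t)=g(\Phi(t,u))=\sum_{j\ge0}c_j(u)\,t^j,\qquad c_j\in K\langle x\rangle,\quad|c_j|\,p^{4j}\to0 .
\]
If $G_a=0$, then $g$ vanishes on the whole orbit of $a$. So assume $G_a\ne0$, and for $2\le s\le3$ put
\[
N(s)=\sup\{\nu_s(G_u)\mid u\in U,\ G_u\ne0\}.
\]
This function is nondecreasing, and it suffices to bound $N(2)$. We may assume $N(2)\ge1$. The finiteness of $N(s)$ is a standard consequence of Noetherianity; compare \cite{BGS19}.

\begin{lemma}\label{lem:finite}
$N(3)$ is finite.
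\end{lemma}

\begin{proof}
By (F1), the ideal generated by all the $c_j$ is closed and is generated by $c_0,\dots,c_m$ for some $m$. By the open mapping theorem, there is a constant $C$ such that $c_j=\sum_{i\le m}b_{ji}c_i$ with $|b_{ji}|\le C|c_j|$. For all large $j$ we have $C|c_j|p^{3j}<1$. For such $j$, and whenever $G_u\ne0$, it follows that $|c_j(u)|p^{3j}<\max_{i\le m}|c_i(u)|\le\|G_u\|_3$.
\end{proof}

We next construct the algebraic relation. For $u\in U$ with $G_u\ne0$, consider the vector
\[
J(u)=\Big(p^3Z_u(t+j),\ \frac{G_u(t+j)}{G_u(t)}\Big)_{0\le j\le r}
\]
of $(n+1)(r+1)$ meromorphic functions of $t$. Let $\Lambda$ be a matrix of indeterminates with $r-1$ rows and $(n+1)(r+1)$ columns. We give $K(\Lambda)$ and $L(\Lambda)$ their Gauss norms.

\begin{lemma}\label{lem:relation}
There are $R_0,\dots,R_B\in K(\Lambda)[X_1,\dots,X_r]$, not all zero, of degree at most $A$ in $X_1$ and of total degree at most $B$ in $X_2,\dots,X_r$, such that
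\begin{equation}\label{eq:relation}
\sum_{i=0}^{B}R_i\big(Z_{u,1},\Lambda J(u)\big)\,G_u^{\,i}=0\qquad\text{for all }u\in U\text{ with }G_u\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Pi_0=w^2g$ and $\Pi_r=w^2g^2$. Let $\Pi_1,\dots,\Pi_{r-1}$ be the entries of
\[
\Lambda\cdot\big(p^3w^2g\cdot(z\circ T^j),\ w^2\cdot(g\circ T^j)\big)_{0\le j\le r}.
\]
By $(ii)$, all the $\Pi_l$ lie in $E^{2e}\otimes K(\Lambda)$. Consider the $(A+1)\binom{B+r}{r}$ products $z_1^k\Pi_0^{\alpha_0}\cdots\Pi_r^{\alpha_r}$ with $0\le k\le A$ and $\alpha_0+\dots+\alpha_r=B$. Since $A=2eB$, they lie in $E^{4eB}\otimes K(\Lambda)$. By $(i)$, this space has dimension at most
\[
\delta\binom{4eB+r}{r}\le\delta(4e)^r\binom{B+r}{r}=A\binom{B+r}{r}.
\]
Hence the products are linearly dependent over $K(\Lambda)$. Substitute $x=\Phi(t,u)$ in a dependence relation, and divide by the image of $\Pi_0^B$, which is nonzero. This gives \eqref{eq:relation}.
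\end{proof}

\subsection{Extremal orbits}

Fix rational numbers $s_0\ge2$ and $\gamma>0$ with $s_0+2\gamma\le3$. Put $N=N(s_0)$ and $N'=N(s_0+2\gamma)$. For rational $s\in[s_0,s_0+\gamma]$ define
\[
U_s=\{u\in U\mid G_u\ne0,\ \nu_s(G_u)\ge N\},\qquad\Theta(s)=\sup_{u\in U_s}\log_p\|G_u\|_s .
\]
The sets $U_s$ are nonempty and increase with $s$. Let $\cE_s$ be the set of points of $U_s$ at which the supremum is attained.

\begin{lemma}\label{lem:extremal}
The set $\cE_s$ is nonempty, and $\Theta(s')-\Theta(s)\ge N\,(s'-s)$ for $s\le s'$.
\end{lemma}

\begin{proof}
Let $\theta=\|G_{u_0}\|_s$ for some $u_0\in U_s$. The set $I$ of indices $i$ with $|c_i|p^{si}\ge\theta$ is finite. The set $\{u\in U_s\mid\|G_u\|_s\ge\theta\}$ is the union, over $j\in I$ with $j\ge N$, of the affinoids
\[
\big\{u\in U\ \big|\ |c_j(u)|p^{sj}\ge\theta,\ \ |c_j(u)|p^{sj}\ge|c_i(u)|p^{si}\text{ for }i\in I\big\}.
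\]
On the $j$th of these, $\|G_u\|_s=|c_j(u)|p^{sj}$. So the supremum is attained by (F1). The inequality follows by applying \eqref{eq:growth} to $G_u$ for some $u\in\cE_s\subseteq U_{s'}$.
\end{proof}

For the next two statements we fix $s$, choose $\beta\in K$ with $|\beta|=p^s$, and substitute $t=\beta\tau$. Then $\|\cdot\|_s$ becomes the Gauss norm of $K\langle\tau\rangle\subset L$, and the shift $t\mapsto t+1$ becomes the automorphism $\sigma$ of Lemma~\ref{lem:casorati}. For $u\in\cE_s$ and $\nu=\nu_s(G_u)$, put
\begin{equation}\label{eq:normalized}
\widehat G_u=\frac{G_u}{c_\nu(u)\beta^\nu},\qquad f_u=\big(Z_u/\beta,\ \widehat G_u\big)\in\cO\langle\tau\rangle^{n+1}.
\end{equation}
The series $\widehat G_u$ has norm $1$, and its coefficient of $\tau^\nu$ is $1$. The first component of $f_u$ reduces to $\tau$.

The following lemma is the point at which maximality is used.

\begin{lemma}\label{lem:secants}
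Let $u\in\cE_s$ and $\varpi\in K$ with $0<|\varpi|\le p^{-3}$. There are $u_1,\dots,u_r\in\cE_s$, with $\nu_s(G_{u_i})=\nu_s(G_u)$, such that the vectors $h_i=(f_{u_i}-f_u)/\varpi$ have norm at most $1$ and:
\begin{itemize}
\item[$(a)$] $\tilde h_1,\dots,\tilde h_r$ are linearly independent over $\Bbbk$, and the first component of $\tilde h_1$ is $1$;
\item[$(b)$] the entries of the $\tilde h_i$ have degree at most $N'+\gamma^{-1}\log_p(1/|\varpi|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu=\nu_s(G_u)$ and $W_0=\{u'\in U\mid|c_\nu(u')|\ge|c_\nu(u)|\}$. For $u'\in W_0$, define $\widehat G_{u'}$ and $f_{u'}$ by the formulas \eqref{eq:normalized} with this index $\nu$. Put
\[
W=\{u'\in W_0\mid|f_{u'}-f_u|\le|\varpi|\}.
\]
If $u'\in W$, then $\widehat G_{u'}$ has the same reduction as $\widehat G_u$. Hence $\nu_s(G_{u'})=\nu\ge N$ and $\|G_{u'}\|_s=|c_\nu(u')|p^{s\nu}\ge\|G_u\|_s$. Since $u$ is a maximizer,
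\begin{equation}\label{eq:unit}
W\subseteq\cE_s\qquad\text{and}\qquad|c_\nu(u')|=|c_\nu(u)|\ \text{ for all }u'\in W .
\end{equation}

Put $\phi_0=c_\nu(u)/c_\nu$. Let $\phi_1,\phi_2,\dots$ be the coefficients of the powers of $\tau$ in the components of $(f_{u'}-f_u)/\varpi$, regarded as analytic functions of $u'\in W_0$. They tend to $0$ uniformly. Choose $m$ so that $|\phi_i|<1$ on $W_0$ for $i>m$, and so that $\phi_1,\dots,\phi_m$ include the constant coefficients $(z_l-z_l(u))/(\beta\varpi)$. Then $W$ is defined in $W_0$ by $|\phi_1|,\dots,|\phi_m|\le1$. It contains $u$, so it is an affinoid of dimension $r$ by (F2).

The functions $(z,\phi_0)$ embed $W_0$ as a closed analytic subset of a unit polydisc, and $(z,\phi_0,\dots,\phi_m)$ do the same for $W$. As $|\beta\varpi|\le1$, each $z_l$ is an affine function of some $\phi_i$, with coefficients in $\cO$. So $(\phi_0,\dots,\phi_m)$ already embeds $W$ as a closed analytic subset of $\cO^{m+1}$. By (F3), its image $\widetilde W\subseteq\Bbbk^{m+1}$ is Zariski closed of dimension $r$.

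Consider the projection $\widetilde W\to\Bbbk^m$ that forgets $\tilde\phi_0$. Each fiber is a closed subset of the affine line, and by \eqref{eq:unit} it does not contain $0$. So the fibers are finite, and the image has dimension $r$. In particular, the reductions of the vectors $(f_{u'}-f_u)/\varpi$ with $u'\in W$ span a space of dimension at least $r$.

Take $u_1=\Phi(\beta\varpi,u)$, which lies in $U$ by Lemma~\ref{lem:flow}(a). The series $Z_{u_1}$ and $G_{u_1}$ are obtained from $Z_u$ and $G_u$ by the substitution $\tau\mapsto\tau+\varpi$. This substitution changes any $f\in K\langle\tau\rangle$ by at most $|\varpi|\,|f|$. Hence $|c_\nu(u_1)/c_\nu(u)-1|\le|\varpi|$, and $u_1\in W$. The first component of $f_u$ is $\tau$ plus a series of norm less than $1$, so the first component of $\tilde h_1$ is $1$. We can now choose $u_2,\dots,u_r\in W$ so that $(a)$ holds.

For $u'\in W$, inequality \eqref{eq:growth} and Lemma~\ref{lem:flow}(b) give $\|f_{u'}\|_{s+\gamma}\le p^{\gamma N'}$, because $s+\gamma\le s_0+2\gamma$ and $N'\ge1$. So the coefficient of $\tau^j$ in $f_{u'}$ has norm at most $p^{\gamma(N'-j)}$. This proves $(b)$.
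\end{proof}

Define the following parameters, which do not depend on $s$:
\[
\mu=16+\big\lceil2\log_p(r^3BN'/\gamma)\big\rceil,\qquad\eta=p^{-r^2(\mu+5)} .
\]
We have $p^{\mu/2}\ge r^3BN'/\gamma$, and also $p^{\mu/2}\ge2^{\mu/2}\ge10\mu+51$. Multiplying these inequalities gives
\begin{equation}\label{eq:mu}
p^\mu\ge N'+10r^3B(\mu+5)/\gamma=N'+\gamma^{-1}\log_p\big(\eta^{-10rB}\big).
\end{equation}

\begin{proposition}\label{prop:thick}
For $u\in\cE_s$, put $P(u)=(Z_{u,1}/\beta,\ \Lambda J(u))\in L(\Lambda)^r$. These points have norm at most $1$, and the set $\cP=\{P(u)\mid u\in\cE_s\}$ has property $(*)$ of Lemma~\ref{lem:simplex}.
\end{proposition}

\begin{proof}
The norm bound holds because $\sigma$ is an isometry and $|Z_u|=|\beta|\le p^3$. Let $u\in\cE_s$ and $\eta^{10rB}\le|\varpi|\le\eta$, and take $u_i$ and $h_i$ from Lemma~\ref{lem:secants}. Write $h_i=(h_i',h_i'')$, where $h_i''$ is the last component, and put $h_0=(0,\widehat G_u)$.

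For $\nu=\nu_s(G_u)$, the coefficient of $\tau^\nu$ is $1$ in $\widehat G_u$ and is $0$ in $h_1'',\dots,h_r''$. So $\tilde h_0,\dots,\tilde h_r$ are linearly independent. Their degrees are at most $p^\mu$, by Lemma~\ref{lem:secants}(b), \eqref{eq:mu} and $\nu\le N'$. Thus Lemma~\ref{lem:casorati} applies to $h_0,\dots,h_r$.

A direct computation gives
\[
\xi_i:=\frac{J(u_i)-J(u)}{\varpi}=\Big(p^3\beta\,\sigma^jh_i',\ \ \frac1{\widehat G_{u_i}}\Big(\sigma^jh_i''-\frac{h_i''}{\widehat G_u}\,\sigma^j\widehat G_u\Big)\Big)_{0\le j\le r}.
\]
In particular $|\xi_i|\le1$. Let $\xi_i^*$ be obtained by replacing the factor $1/\widehat G_{u_i}$ with $1/\widehat G_u$, so that $|\xi_i-\xi_i^*|\le|\varpi|$.

Given $\alpha=(\alpha_1,\dots,\alpha_r)\in L^r$, put $\alpha_0=-\sum_{i\ge1}\alpha_ih_i''/\widehat G_u$. The entries of $\sum_{i\ge1}\alpha_i\xi_i^*$ are those of the vectors $\sum_{i\ge0}\alpha_i\sigma^jh_i$ for $0\le j\le r$, multiplied by $p^3\beta$ or by $1/\widehat G_u$. These factors have absolute value at least $1/p$. By Lemma~\ref{lem:casorati}, $|\sum_i\alpha_i\xi_i^*|\ge\eta_0|\alpha|$, where $\eta_0=p^{-r(\mu+4)}$. Since $|\varpi|\le\eta<\eta_0$, it follows that
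\begin{equation}\label{eq:injective}
\Big|\sum_{i=1}^r\alpha_i\xi_i\Big|\ge\eta_0\,|\alpha|\qquad\text{for all }\alpha\in L^r .
\end{equation}

Let $S$ be the matrix with columns $(P(u_i)-P(u))/\varpi=(h_{i,1},\Lambda\xi_i)$. Then $|S|\le1$ and $|h_{1,1}|=1$. Clearing the first row gives $|\det S|=|\det(\Lambda\Xi)|$, where $\Xi$ has the columns $\xi_i-(h_{i,1}/h_{1,1})\xi_1$ for $2\le i\le r$. By \eqref{eq:injective}, the elementary divisors of $\Xi$ over the valuation ring of $L$ have absolute value at least $\eta_0$. So some maximal minor of $\Xi$ has absolute value at least $\eta_0^{r-1}$. By the Cauchy--Binet formula, the maximal minors of $\Xi$ are, up to sign, the coefficients of $\det(\Lambda\Xi)$ as a polynomial in $\Lambda$. Hence $|\det S|\ge\eta_0^{r-1}\ge\eta$.
\end{proof}

\subsection{Proof of the zero estimate}

We now compare the growth of $\Theta$ with the Newton polygon of the relation \eqref{eq:relation}. This step resembles Yomdin's quantitative Sard theorem \cite{Yom83}, with $\Theta(s)$ in the role of a near-critical value.

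\begin{proposition}\label{prop:step}
There is an absolute constant $c_1\ge1$ such that, for all $s_0$ and $\gamma$ as above,
\[
N(s_0)\le A+c_1r^4B^2\gamma^{-1}\ln\big(B\,N(s_0+2\gamma)/\gamma\big).
\]
\end{proposition}

\begin{proof}
Put $H=41r^2B\log_p(1/\eta)=41r^4B(\mu+5)$. For rational $s\in[s_0,s_0+\gamma]$ and $|\beta|=p^s$, let $p^{\rho_i(s)}$ be the norm of the polynomial $R_i(\beta X_1,X_2,\dots,X_r)$. We set $\rho_i=-\infty$ if $R_i=0$. Otherwise the degree bound in $X_1$ gives
\begin{equation}\label{eq:lipschitz}
0\le\rho_i(s')-\rho_i(s)\le A\,(s'-s)\qquad(s\le s').
\end{equation}
Put $\lambda_i(s)=\rho_i(s)+i\,\Theta(s)$. For $u\in\cE_s$, the $i$th term of \eqref{eq:relation} has norm at most $p^{\lambda_i(s)}$.

Fix $s$, and choose $i$ with $\lambda_i(s)$ maximal. Let $Q$ be $R_i(\beta X_1,X_2,\dots,X_r)$ divided by a largest coefficient. Then $\tilde Q$ has coefficients in $\Bbbk(\Lambda)$, and $\tau$ is transcendental over this field. So $\tilde Q(\tau,X_2,\dots,X_r)$ is a nonzero polynomial of degree at most $B$. The first coordinate of every point of $\cP$ reduces to $\tau$, so $\tilde Q$ vanishes to order at most $B$ at the reduction of such a point.

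By Proposition~\ref{prop:thick} and Lemma~\ref{lem:simplex}, there is $u\in\cE_s$ for which the $i$th term of \eqref{eq:relation} has norm at least $p^{\lambda_i(s)-H}$. The sum is zero, so another term is at least as large. Hence $\lambda_i(s)-H\le\lambda_{i'}(s)\le\lambda_i(s)$ for some $i'\ne i$. Taking $l=\max(i,i')$, we have shown that for each $s$ there is $l\in\{1,\dots,B\}$ with
\[
\Gamma_l(s):=\max_{j\ge l}\lambda_j(s)-\max_{j<l}\lambda_j(s)\in[-H,H].
\]

Among the $B+1$ numbers $s_0+k\gamma/B$ with $0\le k\le B$, two, say $s<s'$, have the same index $l$. Put $\theta=\Theta(s')-\Theta(s)\ge0$. By \eqref{eq:lipschitz}, from $s$ to $s'$ the first maximum grows by at least $l\theta$, and the second by at most $A(s'-s)+(l-1)\theta$. With Lemma~\ref{lem:extremal} we get
\[
2H\ge\Gamma_l(s')-\Gamma_l(s)\ge\theta-A(s'-s)\ge(N-A)(s'-s).
\]
As $s'-s\ge\gamma/B$, this gives $N\le A+2BH/\gamma$. Finally $B\ge2r$, so $\mu+5$ is at most an absolute multiple of $\ln(BN'/\gamma)$.
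\end{proof}

It remains to remove $N(s_0+2\gamma)$ from the right-hand side. We argue as in Borel's growth lemma from Nevanlinna theory \cite{Hay64}.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $Y$ be the supremum of $(3-s)^2N(s)$ over the rational $s\in[2,3)$. Then $Y\ge N(2)\ge1$, and $Y$ is finite by Lemma~\ref{lem:finite}. Given $s$, take $\gamma=(3-s)/4$, so that $N(s+2\gamma)\le Y/\gamma^2$. Proposition~\ref{prop:step} gives
\[
(3-s)^2N(s)\le A+16c_1r^4B^2\,\gamma\ln(BY/\gamma^3)\le A+b\ln(BY),\qquad b=48c_1r^4B^2 .
\]
Hence $Y\le A+b\ln(BY)$. Using $\ln Y\le\ln(2b)+Y/(2b)$, we obtain
\[
N(2)\le Y\le2A+2b\ln(2bB)\le2A+c\,r^4B^2\ln B
\]
for an absolute constant $c$, since $B\ge2r$. The integers $k$ with $g(T^k(a))=0$ are zeros of $G_a$ in the disc $|t|\le p^2$, so there are at most $N(2)$ of them.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generating invariants by sampling}\label{sec:sampling}
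%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{A fixed initial value}

We pass to a map close to the identity as in \cite{BGT10}, keeping track of the iterate that is needed.

\begin{lemma}\label{lem:iterate}
Let $\cL(a,F)$ be unramified at $p$. There are $k_0\le p^{12n}$ and $1\le q\le p^{18n}$ such that, for every $k\ge k_0$, the polynomial map
\[
T_k(x)=p^{-6}\big(F^q(a_k+p^6x)-a_k\big)
\]
has coefficients in $\Z_p$ and satisfies $T_k\equiv x\pmod{p^6}$.
\end{lemma}

\begin{proof}
Modulo $p^{12}$, the sequence $(a_k)$ has a preperiod $k_0$ and a period $\ell$ with $k_0+\ell\le p^{12n}$. By periodicity and Definition~\ref{def:unramified}, $DF(a_k)$ is invertible modulo $p$ for every $k\ge k_0$. By the chain rule, the matrices $DF^\ell(a_k)$ with $k\ge k_0$ are conjugate in $\mathrm{GL}_n(\Z/p^6\Z)$. Their common order $o$ is at most $p^{6n}$, because by the Cayley--Hamilton theorem each of them generates a ring with at most $p^{6n}$ elements. For $q=\ell o$ we have $F^q(a_k)\equiv a_k\pmod{p^{12}}$ and $DF^q(a_k)\equiv I\pmod{p^6}$. The statement follows from the Taylor expansion of $F^q$ at $a_k$.
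\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Embed the field generated by the coefficients of $g$ in $\C_p$. Let $k_0\le k<k_0+q$, and put $g_k(x)=g(a_k+p^6x)$. Then $g(a_{k+qj})=g_k(T_k^j(0))$ for all $j\in\N$.

Apply Theorem~\ref{thm:local} to $T_k$ and $g_k$, with $V=\cO^n$, $r=n$, $w=1$, and $E$ the space of polynomials of degree at most $1$. Its hypotheses hold with $\delta=1$ and $e=dD^{qn}$. As $n\ge2$, we have $A\le B^2$. So $g(a_{k+qj})$ vanishes either for all $j$ or for at most $N_0$ values of $j$, where
\[
N_0=\big\lfloor(c+2)\,n^4B^2\ln B\big\rfloor,\qquad B=2\big(4dD^{qn}\big)^{n-1}.
\]
Now $B^2\le16^nD^{2qn^2}d^{2n-2}$ and $\ln B=O(qn^2D\log_2(2d))$. Since $k_0,q\le p^{18n}$ and $D\ge2$, there is an absolute constant $C_0$ for which $k_0+q(N_0+1)\le M$.

The zeros that do not lie in a progression $k+q\N$ consisting entirely of zeros number at most $k_0+qN_0$. This proves $(b)$. If $g$ vanishes at $a_0,\dots,a_{M-1}$, then it has more than $N_0$ zeros in each of the $q$ progressions, so it vanishes at every state. This proves $(a)$.
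\end{proof}

\begin{remark}\label{rem:lower}
Suppose that the orbit is Zariski dense. By linear algebra, some nonzero polynomial of degree at most $d$ vanishes at the first $\binom{n+d}{d}-1$ states. It is not an invariant. It also vanishes along no infinite progression, because the orbit would otherwise lie in finitely many images of a hypersurface, apart from finitely many points. So the exponent of $d$ cannot be smaller than $n$ in either part of Theorem~\ref{thm:main}.
\end{remark}

\begin{example}
The dependence on $D$ cannot be removed. Let $a=(0,0)$ and
\[
F=\big(x_1+1,\ x_2+x_1(x_1-1)\cdots(x_1-D+1)\big).
\]
This loop has Jacobian determinant $1$. The polynomial $x_2$ vanishes at $a_0,\dots,a_D$, and takes the value $D!$ at $a_{D+1}$.
\end{example}

Theorem~\ref{thm:main} turns the first phase of \cite[Algorithm~2]{BMP24} into a complete algorithm for unramified loops. Only the number of samples changes.

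\begin{algorithm}[ht]
\caption{\textsf{SampledInvariants}}\label{alg:sampling}
\begin{algorithmic}[1]
\Require A loop $\cL(a,F)$ in $n\ge2$ variables, a prime $p$ at which it is unramified, and $d\ge1$.
\Ensure A basis of $I_{d,\cL}$.
\State $g(x,y)\gets\sum_{\deg x^\alpha\le d}y_\alpha x^\alpha$;
\State $M\gets$ the number \eqref{eq:M} with $D=\max(2,\deg F)$;
\State $a_0\gets a$, and $a_k\gets F(a_{k-1})$ for $1\le k<M$;
\State $(b_1,\dots,b_m)\gets$ a basis of the solutions of $g(a_0,y)=\dots=g(a_{M-1},y)=0$;
\State \Return $g(x,b_1),\dots,g(x,b_m)$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg:sampling} is correct. For fixed $n$ and $p$, the number of arithmetic operations and equality tests in $\Q$ that it performs is polynomial in $d$ and $\deg F$.
\end{theorem}

\begin{proof}
Every invariant satisfies the linear system, and every solution is an invariant by Theorem~\ref{thm:main}(a). The algorithm evaluates $F$ fewer than $M$ times and solves a system of size $M\times\binom{n+d}{d}$. For fixed $n$ and $p$, both numbers are polynomial in $d$ and $D$.
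\end{proof}

The rational numbers involved may have exponentially many digits. Bit complexity is considered in Section~\ref{sec:complexity}.

\subsection{Varying the initial value}

The uniformity of $M$ lets one treat all integer initial values at once. Following \cite{BMP24}, let $S_{(F,X)}$ denote the set of points whose orbit under $F$ stays in the variety $X$.

\begin{corollary}\label{cor:integer}
Let $n,D\ge2$, and let $F\in\Z[x_1,\dots,x_n]^n$ have degree at most $D$ and Jacobian determinant $\pm1$. Let $M$ be given by \eqref{eq:M} with $p=2$.
\begin{itemize}
\item[$(a)$] Consider the polynomial matrix with entries $F^k(x)^\alpha$, with rows indexed by $k<M$ and columns by the monomials $x^\alpha$ of degree at most $d$. For every $a\in\Z^n$, its kernel at $x=a$ consists of the coefficient vectors of $I_{d,\cL(a,F)}$.
\item[$(b)$] If $X\subseteq\C^n$ is defined by equations of degree at most $d$, then
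\[
S_{(F,X)}\cap\Z^n=\Z^n\cap\bigcap_{k<M}F^{-k}(X).
\]
So from an integer initial value, the loop with guard $x\in X$ and update $F$ either stops within $M$ iterations or never stops.
\end{itemize}
\end{corollary}

\begin{proof}
For every $a\in\Z^n$ the loop $\cL(a,F)$ is unramified at $2$. Apply Theorem~\ref{thm:main}(a).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications and further results}\label{sec:applications}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The complexity of checking an invariant}\label{sec:complexity}

The \emph{invariant checking problem} asks, given $a$, $F$ and $g$ over $\Q$, whether $g$ is an invariant of $\cL(a,F)$. Equivalently, it asks whether the loop with guard $g=0$ runs forever.

\begin{corollary}\label{cor:complexity}
\leavevmode
\begin{itemize}
\item[$(a)$] Fix $n$ and $p$. For loops in $n$ variables that are unramified at $p$, with polynomials in dense encoding, invariant checking is in \textsf{coRP}.
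\item[$(b)$] For loops in any number of variables whose Jacobian determinant is a nonzero constant, with polynomials in dense or sparse encoding, invariant checking is in \textsf{2-EXPSPACE}.
\end{itemize}
\end{corollary}

\begin{proof}
If $n=1$, add a variable that the loop leaves unchanged. By Theorem~\ref{thm:main}(a), $g$ is an invariant if and only if $\sum_{k<M}g(a_k)^2=0$. By carrying numerators and denominators separately, we compute a numerator of this sum with an integer straight-line program, whose length is polynomial in $M$ and the input size. Testing whether such a program computes $0$ is in \textsf{coRP} \cite{Sch79}. In case $(a)$, $M$ is polynomial in the input size.

In case $(b)$, multiply the numerator of $\det DF(0)$ by all the denominators in $a$ and $F$. The product is nonzero and has polynomial bit length. Hence some prime $p$ of polynomially bounded magnitude does not divide it, and the loop is unramified at $p$. Then $M$ is at most doubly exponential in a polynomial of the input size. The statement follows from $\textsf{coRP}\subseteq\textsf{PSPACE}$.
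\end{proof}

\subsection{Zeros of nonlinear recurrences}

Schmidt \cite{Schm99} bounded the number of zeros of a nondegenerate linear recurrence in terms of its order. We obtain a counterpart for reversible nonlinear recurrences over $\Z$.

\begin{corollary}
Let $n,D\ge2$, and let $P\in\Z[x_1,\dots,x_{n-1}]$ have degree at most $D$. Let $\varepsilon\in\{1,-1\}$, and let $(y_k)$ be an integer sequence with
\[
y_{k+n}=P(y_{k+1},\dots,y_{k+n-1})+\varepsilon\,y_k\qquad(k\in\N).
\]
Then $\{k\mid y_k=0\}$ is the union of at most $D^{2^{C_0n}}$ integers and of infinite arithmetic progressions with a common difference at most $2^{18n}$.
\end{corollary}

\begin{proof}
The map that shifts a window of $n$ consecutive terms has integer coefficients and Jacobian determinant $\pm1$. Apply Theorem~\ref{thm:main}(b) with $p=2$ and $g=x_1$.
\end{proof}

\subsection{A polynomial dynamical Mordell--Lang bound for \'etale maps}

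If the constant may depend on the system, then the ambient space can be any quasi-projective variety, and the exponent is governed by the dimension of the orbit closure.

\begin{theorem}\label{thm:etale}
Let $F$ be an \'etale endomorphism of a quasi-projective variety $X\subseteq\mathbb{P}^m$ over $\C$, and let $a\in X(\C)$. Let $r\ge2$ be an integer that is at least the dimension of the Zariski closure of the orbit of $a$. There are constants $q$ and $C$, depending on these data, with the following property. For every $d\ge1$ and every subvariety $Y\subseteq\mathbb{P}^m$ defined by equations of degree at most $d$, the set $\{k\in\N\mid F^k(a)\in Y\}$ is the union of infinite arithmetic progressions with difference $q$ and of at most
\[
C\,d^{\,2r-2}\ln(2d)
\]
further integers.
\end{theorem}

\begin{proof}
We may discard finitely many points of the orbit, and we may split the orbit into finitely many orbits of an iterate. An \'etale map restricts to \'etale endomorphisms of the smooth locus and of the reduced singular locus. By induction on $\dim X$, we may therefore assume that $X$ is smooth. After passing to an iterate, we may assume that it is irreducible, of dimension $n$.

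By \cite[Propositions 4.3 and 4.4]{BGT10}, there are a prime $p$ and an embedding in $\Q_p$ of a finitely generated field of definition with the following property. The variety $X$ has a smooth quasi-projective model $\mathcal X\subseteq\mathbb{P}^m_{\Z_p}$, to which $F$ extends as an unramified endomorphism and $a$ extends as a section. Extend the embedding to $\C\to K$. Since $\mathcal X(\Z/p^{12}\Z)$ is finite, there are $k_0$ and $\ell\ge1$ with $a_{k+\ell}\equiv a_k\pmod{p^{12}}$ for $k\ge k_0$. Put $q=\ell\cdot\#\mathrm{GL}_n(\Z/p^6\Z)$, and fix $k$ with $k_0\le k<k_0+q$.

Choose an affine neighborhood $\operatorname{Spec}\mathcal A$ of the section $a_k$, inside a standard affine chart of $\mathbb{P}^m$, with \'etale coordinates $y_1,\dots,y_n\in\mathcal A$ that vanish on the section. Let $\mathcal R$ be the local ring of $\mathcal X$ at the reduction of $a_k$. Its completion is $\Z_p[[y]]$. In these coordinates, $F^\ell$ is given by power series over $\Z_p$ with constant term divisible by $p^{12}$ and with linear part invertible modulo $p$. Substitute $y=p^6x$. As in Lemma~\ref{lem:iterate}, $F^q$ becomes a map $T\in\Z_p\langle x\rangle^n$ with $T\equiv x\pmod{p^6}$. The elements of $\mathcal R$ become elements of $\Z_p\langle x\rangle$, and the units of $\mathcal R$ have no zeros on $\cO^n$.

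Let $X'$ be the Zariski closure of $\{a_{k+qj}\mid j\in\N\}$ over $K$. Its ideal in $\mathcal A\otimes K$ is the kernel of the homomorphism to the domain $K\langle t\rangle$ given by the interpolated orbit. So $X'$ is irreducible, of some dimension $r'\le r$. If $r'=0$, the sequence $(a_{k+qj})_j$ is constant. Otherwise $X'$ cuts out in $\cO^n$ a $T$-stable closed analytic subset $V$ of pure dimension $r'$.

Choose a finite generating set $\mathcal G$ of the $\Z_p$-algebra $\mathcal A$ that contains $1$, the $y_i$ and the affine coordinates of the chart. Let $E$ be the $K$-span of the restrictions of its elements to $V$. The Hilbert function of $X'$ has growth of order $r'$, so condition $(i)$ of Theorem~\ref{thm:local} holds for some $\delta$.

The finitely many elements $h\circ F^{qj}\in\mathcal R$, with $h\in\mathcal G$ and $0\le j\le r'$, have a common denominator $w_0\in\mathcal A$ that is a unit of $\mathcal R$. Hence there is $e_0$ such that $w_0$ and all the functions $w_0\cdot(h\circ T^j)$ lie in $E^{e_0}$. A dehomogenized equation $g$ of $Y$ lies in $E^d$, so condition $(ii)$ holds with $w=w_0^d$ and $e=de_0$. Here $\delta$ and $e_0$ do not depend on $Y$.

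By Theorem~\ref{thm:local}, each equation of $Y$ vanishes at $a_{k+qj}$ either for all $j$ or for $O(d^{r'}+d^{2r'-2}\ln(2d))$ values of $j$. Since $r\ge2$, this is $O(d^{2r-2}\ln(2d))$. So either the whole progression lies in $Y$, or a single equation bounds the number of visits. Summing over $k$ completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Benchmarks and limitations}\label{sec:benchmarks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Table~\ref{table} shows that all seven three-variable benchmarks in the appendix of \cite{BMP24} are unramified at $2$ or $3$, with the initial values given there. Two of them are not invertible. For Squares, the pair $(x_2,x_3)$ modulo $3$ starts at $(2,1)$ and then alternates between $(2,0)$ and $(0,1)$, so $x_2\not\equiv1$ throughout. For Fib2, the states modulo $3$ are $(0,1,1)$, $(1,2,2)$, and then the fixed point $(2,2,1)$, at which $x_1\not\equiv0$.

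\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Benchmark & $\det DF$ & Unramified at\\ \hline
Fib1, Fib3, Nagata, Example 9 & $\pm1$ & $2$\\ \hline
Example 10 & $16$ & $3$\\ \hline
Squares & $4(x_2-1)$ & $3$\\ \hline
Fib2 & $-8x_1^2$ & $3$\\ \hline
\end{tabular}
\caption{Benchmarks from \cite{BMP24} to which Theorem~\ref{thm:main} applies.}\label{table}
\end{table}

The factor $D^{p^{C_0n}}$ in \eqref{eq:M} comes from the degree of the iterate $F^q$. It is far too large for Algorithm~\ref{alg:sampling} to replace the verification phase of \cite{BMP24} in practice, and we report no implementation. Theorem~\ref{thm:main} says nothing about a loop that is unramified at no prime. Finally, for $n\ge3$ there remains a gap between the exponent $2n-2$ proved here and the exponent $n$ of Remark~\ref{rem:lower}. We do not know whether $O(d^n)$ states always suffice for an unramified loop.

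\end{document}
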